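# Reformulation Invariance without Order or Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence minimisation can be justified by requiring that the answer to an inference problem survive splitting the problem into parts and changing its resolution. The proof of Trésor, van de Laar and de Vries presupposes that the inference operator minimises a continuous total preorder. On infinite spaces it also presupposes that the operator is the limit of its discretisations.

We replace the preorder by the weaker requirement that a constraint already met by the answer does not change it, and we assume no continuity. The invariances then hold if and only if every finite collection of answers is reproduced exactly by one $f$-divergence. A single real $f$ serves for all problems if and only if a closedness condition holds on one two-point space.

The upper levels of the hierarchy need no regularity at all. Independence from the total mass leaves exactly the $\alpha$-divergences and two lexicographic rules, $\alpha=\pm\infty$. Consistency with moment information leaves only Kullback–Leibler (KL). On arbitrary measurable spaces, the invariances replace the limit axiom for strictly feasible problems with finitely many integrable moment constraints.

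## 1 Introduction

An inference operator receives a prior and a set of admissible measures, and returns some of those measures. Trésor, van de Laar and de Vries (2026), cited below as TLV, show that invariance under reformulation leads such an operator to the $f$-divergences. Two further requirements lead to the $\alpha$-divergences and to KL. Their Theorem 4.9, however, concerns operators that already minimise a continuous preorder, and hence a real functional. It determines which functional is minimised, but not why anything is minimised. This paper derives the minimisation itself and finds all the solutions that continuity had excluded.

### 1.1 Invariance without an ordering

We keep one consequence of minimisation, *obstinacy*: a further constraint that the answer satisfies leaves the answer in place. We impose it only on convex information, where it does not by itself produce an ordering. Together with the invariances it does, and it also makes the answer unique.

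### 1.2 The hierarchy without continuity

Without continuity, the generator $f$ takes values in an ordered extension of the reals. Independence from the total mass removes almost all of this freedom. On distributions, the only survivors besides the $\alpha$-divergences are the two rules that give absolute priority to the largest, or to the smallest, density ratio.

### 1.3 General measurable spaces without a closure

TLV reach infinite spaces by postulating that comparisons pass to the limit along refining partitions. We instead split every point of the space into two copies, which is one more reformulation. This reduces a comparison between densities to a finite problem.

### 1.4 Contributions

1. We characterise the invariant obstinate operators, assuming no ordering, continuity or uniqueness (Theorem 4.2).
2. We give a necessary and sufficient condition for each of the levels $f$, $\alpha$ and KL. The last two involve no continuity (Theorem 4.3).
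3. We extend the representation to arbitrary measurable spaces without a limit axiom, under a boundedness condition that cannot be dropped (Theorem 4.4).
4. For operators given by a preorder, we reduce the continuity hypothesis to semicontinuity for a single prior on two points (Corollary 4.5).

### 1.5 Outline

Section 2 reviews earlier work and Section 3 explains the result on an example. Section 4 contains the axioms and theorems, and Section 5 builds the convex cone on which the proofs rest. Sections 6 and 7 discuss the hypotheses and conclude. Appendix A treats finite spaces, Appendix B general spaces, and Appendix C the functional equation.

## 2 Related Work

Shore and Johnson (1980) start from the minimisation of a functional, and Uffink (1995) shows that their requirements admit the Rényi family. Paris and Vencovská (1990) derive maximum entropy from a list of principles that includes continuity and obstinacy. We borrow the latter name from their work.

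The closest predecessor besides TLV is Csiszár (1991). He derives minimisation for linear constraints on a finite alphabet, and singles out the $f$-divergences and KL by further postulates. His regularity postulate comprises obstinacy, continuity and a distinctness condition. We keep only the first, but we use all alphabet sizes and allow inequality constraints. Dominiak, Kovach and Tserenjigmid (2026) characterise updating by $f$-, $\alpha$- and KL divergences on a finite state space. They use technical postulates that yield a differentiable real generator.

In choice theory, obstinacy is the independence axiom of Nash (1950), in the set-valued form of Arrow (1959). On convex sets it is compatible with cyclic choices (Peters and Wakker, 1991). Lensberg (1987) obtains an additively separable objective from Pareto optimality, a stability axiom and continuity.

Several of our tools are borrowed. Fitting a convex objective to finitely many choices through linear inequalities is the method of Afriat (1967), applied to expected utility by Green and Srivastava (1986). Passing from finite representations to a non-Archimedean one by an ultraproduct is familiar in measurement theory (Narens, 1974). The lexicographic rules are known from max–min fairness (Bertsekas and Gallager, 1992), and Hawes (2007) studies them as inference processes. The new steps are the proof that invariance makes the Afriat inequalities solvable, the classification without continuity, and the passage to infinite spaces.

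## 3 Main Result: Informal Overview

Four lakes each have a prior estimate of 10 tonnes of fish. A candidate answer assigns them 10, 20, 30 and 40 tonnes, so its ratios to the prior are $1,2,3,4$. Suppose the information permits just one kind of adjustment: for each tonne moved from lake 1 to lake 2, $\lambda>0$ tonnes move from lake 4 to lake 3. The first transfer widens a gap and the second narrows one.

KL refuses this adjustment when $\lambda\le \log 2/\log(4/3)$, and the $\chi^2$-divergence refuses it when $\lambda\le1$. The rule that minimises the largest ratio never refuses it. The rule that maximises the smallest ratio always does.

For any invariant obstinate operator, the verdict turns out to depend only on the ratios and on the amounts moved, and not on the sizes of the lakes. Refused adjustments can be added together, and an adjustment that only narrows gaps is never refused. A separating hyperplane therefore assigns to each ratio a price that increases with the ratio. This price is the derivative of $f$.

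**Theorem 3.1 (Main Result, Informal).** *An operator is obstinate and invariant under splitting and coarsening exactly when no finite set of problems distinguishes it from $f$-divergence minimisation. The further requirements have the effects listed in Table 1.*

| Requirement | Solutions |
|---|---|
| Obstinacy, splitting, coarsening | $f$-divergences with values in an ordered field |
| together with closedness on two points | real $f$-divergences |
| together with mass independence | $\alpha$-rules, $-\infty\le\alpha\le\infty$ |
| together with moment consistency | KL |

*Table 1. Each later row adds one requirement to the first row. The last two rows describe the operator on information that fixes the total mass.*

## 4 Axiomatic Characterization

### 4.1 Inference: axioms

**Notation.** A *prior* is a nonzero finite measure $Q$ on a measurable space $E$. The set $\mathcal M(Q)$ consists of the finite nonnegative measures $P\ll Q$, zero included. A *finite space* is a finite set $\Omega$ with $Q_i>0$ for every $i$, so that $\mathcal M(Q)=[0,\infty)^\Omega$.

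We write $[P,P']$ for a segment and $\oplus$ for the sum on a disjoint union. A set of measures has *fixed mass* if all its members have the same total mass.

For a measurable map $t$, write $t_*$ for the pushforward. For $P'\in\mathcal M(t_*Q)$ and $I'\subseteq\mathcal M(t_*Q)$, put
$$t^QP'=\Big(\frac{dP'}{d\,t_*Q}\circ t\Big)Q,\qquad t^{-1}I'=\{P\in\mathcal M(Q):t_*P\in I'\}.$$
We call $t^QP'$ the *lift* of $P'$. Maps between finite spaces are taken to be surjective.

**Definition 4.1 (Inference Operator).** A *finite inference operator* assigns a nonempty set $T_Q(I)\subseteq I$ to each *problem* $(Q,I)$, where $Q$ is a prior on a finite space and $I\subseteq\mathcal M(Q)$ is a nonempty polytope.

A *general inference operator* assigns a set $T_Q(I)\subseteq I$ to each prior on any measurable space and each convex $I\subseteq\mathcal M(Q)$. This set must be nonempty when $I$ is a singleton, or a nonempty polytope on a finite space.

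The following axioms range over the domain of $T$.

**I0 (Obstinacy).** If $J\subseteq I$ and $T_Q(I)\cap J\ne\emptyset$, then $T_Q(J)=T_Q(I)\cap J$.

**I1 (Isolated System).** $T_{Q_1\oplus Q_2}(I_1\oplus I_2)=T_{Q_1}(I_1)\oplus T_{Q_2}(I_2)$.

**I2 (Prior Consistency).** Every member of $T_Q(t^{-1}I')$ is a lift along $t$.

**I3 (Coarse-grain Consistency).** $t_*T_Q(t^{-1}I')=T_{t_*Q}(I')$.

Axioms I1–I3 are those of TLV for a family indexed by its priors. Bijections $t$ give their measure-consistency. Axiom I0 holds for every operator that minimises a total preorder. Together, I2 and I3 say that
$$T_Q(t^{-1}I')=t^Q\,T_{t_*Q}(I').\tag{4.1}$$

Write $P\trianglelefteq_Q P'$ when $P\in T_Q([P,P'])$. This relation is not assumed to be complete or transitive. The remaining conditions concern finite spaces only.

**C (Planar Closedness).** For $Q=(1,1)$ and each $P\in(0,\infty)^2$, the set $\{P'\in(0,\infty)^2:P\trianglelefteq_QP'\}$ is closed in $(0,\infty)^2$.

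**I4 (Mass Independence).** Let $J$ be a polytope of probability measures and let $0<a\le b$. After normalisation, the answer on $\{cP:a\le c\le b,\ P\in J\}$ does not depend on $a,b$.

**I5 (Moment Consistency).** Let $F\subseteq\mathcal M(Q)$ be defined by prescribing the total mass and finitely many moments. If $T_Q(F)=\{Q^\star\}$ with $Q^\star$ strictly positive, then $T_Q(J)=T_{Q^\star}(J)$ for every polytope $J\subseteq F$.

Axiom I4 is the fourth axiom of TLV at the trivial $\sigma$-algebra, which is the case their proof uses. Axiom I5 is the consequence of their fifth axiom and their expressivity assumption from which they obtain KL. It is a form of Csiszár's transitivity.

### 4.2 Inference: representation

We use the convention
$$D_f(P\|Q)=\int f(dP/dQ)\,dQ.$$
The generator in TLV is $u\mapsto uf(1/u)$. For a function with values in an ordered field $\mathbb K\supseteq\mathbb R$, strict convexity refers to convex combinations with real weights.

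**Theorem 4.2 (Representation without Order or Continuity).** *For a finite inference operator $T$, the following are equivalent.*

*(a) $T$ satisfies I0–I3.*

*(b) For every finite family of problems there is a continuous strictly convex $f:[0,\infty)\to\mathbb R$ such that $T_Q(I)=\arg\min_{P\in I}D_f(P\|Q)$ for every problem in the family.*

*(c) There are an ordered field $\mathbb K\supseteq\mathbb R$ and a strictly convex $f:[0,\infty)\to\mathbb K$ such that this equality holds for all problems.*

*In particular, I0–I3 imply that $T$ is single-valued and minimises a total preorder.*

*Proof sketch.* Section 5 shows that the refused adjustments form a convex cone containing no sum of equalising transfers. Separation gives (b), and an ultraproduct gives (c). The full proof is in Appendix A.1. ∎

A *real generator* is a strictly convex $f:(0,\infty)\to\mathbb R$, extended by $f(0)=f(0+)\in(-\infty,\infty]$. Its *rule* returns, on a polytope $I$, the unique minimiser of $\sum_iQ_if(P_i/Q_i)$. Here the sum omits the atoms on which all members of $I$ vanish, which matters only when $f(0)=\infty$. We say that $f$ *represents* $T$ wherever $T$ agrees with this rule.

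For real $\alpha$, the *$\alpha$-rule* is the rule of the generator defined by
$$f_\alpha''(r)=r^{\alpha-2},\qquad f_\alpha(1)=f_\alpha'(1)=0.$$
Thus $f_1(r)=r\log r-r+1$ gives KL. The *$(+\infty)$-rule* minimises the largest ratio $P_i/Q_i$, then the second largest, and so on. The *$(-\infty)$-rule* maximises the smallest ratio, then the second smallest, and so on.

**Theorem 4.3 (The Complete Hierarchy).** *Let $T$ be a finite inference operator satisfying I0–I3.*

*(i) A real generator represents $T$ on all problems if and only if C holds. The generator is unique up to $f\mapsto af+b$ with $a>0$.*

*(ii) I4 holds if and only if, for some $\alpha\in[-\infty,\infty]$, $T$ agrees with the $\alpha$-rule on all polytopes of fixed mass. If $\alpha$ is finite, then on all polytopes $T$ is the rule of $f_\alpha(r)+\beta r$ for some $\beta\in[-\infty,\infty]$. Here $\beta=+\infty$ (respectively $-\infty$) means that the total mass is minimised (respectively maximised) before the $\alpha$-rule is applied. All these rules satisfy I0–I4.*

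*(iii) I5 holds if and only if $T$ minimises KL on all polytopes of fixed mass. If in addition $T_Q(I)=\{Q\}$ whenever $Q\in I$, then $T$ is the rule of $f_1$ on all polytopes.*

*Proof sketch.* Condition C makes all prices comparable in size, so that they can be replaced by real numbers. Axiom I4 makes comparisons between price increments invariant under dilation, which leaves three cases (Lemma C.1). Axiom I5 allows two increments to be dilated separately, which leaves only the logarithm. The full proof is in Appendices A.2 and A.3. ∎

Call $P$ *tame* if $1/M\le dP/dQ\le M$ almost everywhere for some $M\ge1$. A *regular moment set* is a set
$$\Big\{P\in\mathcal M(Q):\varphi\in L^1(P),\ \int\varphi\,dP=b\Big\},\qquad \varphi\in L^1(Q;\mathbb R^k),\ b\in\mathbb R^k,$$
that contains a measure equivalent to $Q$.

**Theorem 4.4 (General Measurable Spaces).** *Let $T$ be a general inference operator satisfying I0–I3, represented on finite spaces by a real generator $f$. If $P\in T_Q(I)$, then*
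$$D_f(P\|Q)<D_f(P'\|Q)\quad\text{for every tame }P'\in I\setminus\{P\}.$$
*If $I$ consists of tame measures or is a regular moment set, then $P$ is the unique minimiser of $D_f(\cdot\|Q)$ on $I$. If $f$ represents $T$ only on polytopes of fixed mass, the same conclusions hold for sets $I$ of fixed mass.*

*Proof sketch.* We split each point in two. One copy stays still, and the other carries a small step towards $P'$ by moving its density to a grid value. The endpoint is then the lift of a measure on a finite space. The full proof is in Appendix B. ∎

In particular, under I0–I3 and I5, any answer to a regular moment problem for probability measures is the KL projection of the prior.

The last statement returns to the setting of TLV, where information need not be convex.

**Corollary 4.5 (Operators Given by a Preorder).** *Let $T_Q(I)$ be the set of least elements of $I$ under a total preorder $\preceq_Q$, either on finite spaces or on all measurable spaces. Assume I1–I3, for nonconvex information as well, and assume that polytopes on finite spaces have least elements.*

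*Suppose that for $Q=(1,1)$ the sets $\{P':P\preceq_QP'\}$ are closed. Then there is a real generator $f$ such that, for every prior $Q$, every $P$ and every tame $P'$,*
$$D_f(P'\|Q)<D_f(P\|Q)\implies P'\prec_QP.$$
*For any prior on a finite space for which these sets are closed, $D_f$ represents $\preceq_Q$ exactly on the strictly positive measures.*

The proof is in Appendices A.4 and B.3.

## 5 Geometry of Refused Moves

Throughout this section $T$ satisfies I0–I3. We omit the prior from $\trianglelefteq$ when it is clear.

### 5.1 Transport of comparisons

**Lemma 5.1.**

*(R1) If $P\in T_Q(I)$ and $P'\in I$, then $P\trianglelefteq P'$. If moreover $T_Q(I)=\{P\}$ and $P'\neq P$, then $P'\trianglelefteq P$ fails.*

*(R2) If $P_1\trianglelefteq P_1'$ and $P_2\trianglelefteq P_2'$, then $P_1\oplus P_2\trianglelefteq P_1'\oplus P_2'$. Also, $P\oplus R\trianglelefteq P'\oplus R$ if and only if $P\trianglelefteq P'$.*

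*(R3) If $P$ is a lift along $t$ and $t_*P\trianglelefteq t_*P'$, then $P\trianglelefteq P'$. On finite spaces the converse holds when $P$ and $P'$ are both lifts.*

*Proof.* (R1) is I0 with $J=[P,P']$. For (R2), apply I1 to $[P_1,P_1']\oplus[P_2,P_2']$ and use (R1). The second assertion is I1 for $[P,P']\oplus\{R\}$.

For (R3), put $I'=[t_*P,t_*P']$. By (4.1), $P$ is an answer on $t^{-1}I'$. This set contains $P'$, so (R1) applies.

If both measures are lifts, then $[P,P']=t^QI'$ contains the nonempty set $T_Q(t^{-1}I')$. Hence I0 and (4.1) give $T_Q([P,P'])=t^QT_{t_*Q}(I')$, which proves the converse. ∎

### 5.2 Independence from the prior weights

**Definition 5.2 (Move).** A *move* is a finite list of pairs $(r_i,v_i)$, with $r_i\ge0$, $v_i\in\mathbb R$, and $v_i\ge0$ whenever $r_i=0$. An atom is *moving* if $v_i\ne0$.

A *realisation* is a prior $Q$ and a number $\varepsilon>0$ with $rQ+\varepsilon v\ge0$, where $(rQ)_i=r_iQ_i$. The move is *refused* if $rQ\trianglelefteq_Q rQ+\varepsilon v$ for some realisation.

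**Lemma 5.3.** *A refused move satisfies this relation in every realisation.*

*Proof.* Suppose the relation holds for $(Q,\varepsilon)$, and let $(Q',\varepsilon')$ be another realisation. Choose an integer $N$ such that $N\varepsilon\ge\varepsilon'$ and $Q''=NQ-Q'$ is strictly positive.

Add $N$ copies of the relation by (R2), and merge the copies by the converse in (R3). This gives $NrQ\trianglelefteq_{NQ}NrQ+N\varepsilon v$. By (R1) we may shorten the segment:
$$NrQ\trianglelefteq_{NQ}NrQ+\varepsilon'v.$$
Now apply (R3) to the map that merges two copies of the space, with priors $Q'$ and $Q''$. We obtain
$$rQ'\oplus rQ''\ \trianglelefteq\ (rQ'+\varepsilon'v)\oplus rQ''.$$
Cancelling the second summand by (R2) finishes the proof. ∎

### 5.3 The cone of refused moves

Take the real vector space with basis $e_r^+$ ($r\ge0$) and $e_r^-$ ($r>0$). The *signature* of a move is
$$\sigma(r,v)=\sum_{v_i>0}v_i\,e^+_{r_i}+\sum_{v_i<0}|v_i|\,e^-_{r_i}.$$
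For $r<s$, the vector $e_r^++e_s^-$ describes an equalising, or Pigou–Dalton, transfer.

**Proposition 5.4.** *Whether a move is refused depends only on its signature. The refused signatures form a convex cone $W$. This cone contains $e_r^++e_r^-$ for every $r>0$. It contains no nonzero nonnegative combination of the vectors $e_r^++e_s^-$ with $r<s$.*

*Proof.* A move with $v=0$ is refused. In any other move, delete the entries with $v_i=0$ by (R2), and use a realisation with $Q_i=|v_i|$. Both endpoints are then lifts along the map that merges entries having the same ratio and the same sign. By (R3), the move is refused exactly when the merged move is. The merged move is determined by the signature.

Lemma 5.3 shows that $W$ is closed under positive scaling. It also lets us realise two refused moves with a common $\varepsilon$, so (R2) shows that $W$ is closed under addition.

The move $(r,1),(r,-1)$ starts at a multiple of the prior and preserves mass. It is refused by (R3) with $t$ constant.

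Finally, consider $\sum_k\mu_k(e^+_{r_k}+e^-_{s_k})$ with $\mu_k>0$ and $r_k<s_k$. Realise the $k$th term with $\varepsilon=1$ on two atoms, each of weight $q_k=2\mu_k/(s_k-r_k)$. At the endpoint both atoms have ratio $(r_k+s_k)/2$. By (4.1), this is the only answer when their total mass is prescribed to be $(r_k+s_k)q_k$.

By I1, the endpoint of the whole move is therefore the only answer on a polytope that contains the starting point. By (R1) and Lemma 5.3, the move is not refused. ∎

## 6 Discussion

### 6.1 Necessity of the remaining hypotheses

*Obstinacy cannot be dropped.* Average the answers of the rules of $(r-1)^2$ and $(r-3)^2$. The resulting operator satisfies I1–I3, because sums and lifts are linear. On one atom with $Q=1$, it returns $2$ on $[0,4]$ and $5/2$ on $[2,4]$. It therefore minimises no preorder.

*Condition C is not automatic.* The $(+\infty)$-rule satisfies I0–I4 and never refuses the adjustment of Section 3. Every real generator refuses that adjustment for small $\lambda$.

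*Tameness cannot be dropped.* Let $T_Q(I)$ minimise KL among the members of $I$ that have bounded density. Sums, lifts and pushforwards preserve boundedness, so Jensen's inequality gives I0–I3. On finite spaces this is the KL rule. Now let $P$ have bounded density, and let $P'$ have unbounded density and smaller divergence. Then $T_Q([P,P'])=\{P\}$.

### 6.2 Relation to existing axiomatisations

| | Csiszár (1991) | TLV | This paper |
|---|---|---|---|
| Information | linear constraints | Borel sets | polytopes suffice |
| Ordering | derived | assumed | derived |
| Unique answer on convex information | assumed | derived from the representation | derived from I0–I3 |
| Continuity for a real $f$ | assumed | assumed, jointly in $(Q,P)$ | C, necessary and sufficient |
| Continuity for $\alpha$ and KL | assumed | assumed | none |
| Infinite spaces | not treated | limit axiom | I0–I3, for tame competitors |

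*Table 2. Hypotheses of the three axiomatisations.*

Theorem 4.3(ii) also completes the list of continuous solutions in Appendix A of TLV. That list omits the reverse KL divergence, $\alpha=0$, and the free coefficient $\beta$ of the total mass.

### 6.3 Scope and limitations

Our proofs use finite spaces of every size and one-sided constraints. They do not replace results for a fixed alphabet or for linear constraints alone. As in TLV, all measures are dominated by the prior.

On an infinite space $E$ we use (4.1) for the two-to-one map $E\sqcup E\to E$, whereas TLV use finite partitions and a limit axiom. Theorem 4.4 identifies an answer when one is returned, but does not assert that one exists. The lexicographic rules are treated on finite spaces only.

## 7 Conclusions

For an obstinate operator, reformulation invariance explains both why inference is a minimisation and what is minimised. Continuity serves only to make the generator real, and it can be tested on two points. At the level of KL it plays no part. It remains open to classify the invariant operators on densities that are unbounded or approach zero, where Section 6.1 shows that further solutions exist.

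## Appendix A. Representation on Finite Spaces

### A.1 Proof of Theorem 4.2

**(a) implies (b).** Take finitely many problems $(Q^j,I^j)$, with repetitions allowed, and points $P^j\in T_{Q^j}(I^j)$. Let $r^j$ be the ratio vector of $P^j$. Let $Z$ be the finite set consisting of $0$, $1$ and all the ratios $r_i^j$.

Cut $I^j$ by the closed orthants with vertex $P^j$. This gives finitely many polytopes, on each of which $P\mapsto\sigma(r^j,P-P^j)$ is affine. Let $K$ be the cone generated by the signatures at all their vertices, for all $j$, and by the vectors $e_r^++e_r^-$ with $r\in Z\setminus\{0\}$. It is finitely generated, hence closed. By (R1) and Proposition 5.4, $K\subseteq W$.

Consequently $K$ is disjoint from the compact convex hull of $\{e_r^++e_s^-:r<s\text{ in }Z\}$. Finite-dimensional separation gives a linear functional $\ell$ that is nonnegative on $K$ and negative on this hull. Put $x_r^+=\ell(e_r^+)$ and $x_r^-=-\ell(e_r^-)$. For ratios in $Z$,
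$$x_r^-\le x_r^+\quad(r>0),\qquad x_r^+<x_s^-\quad(r<s).$$

Between consecutive points $r<s$ of $Z$, let $g$ increase affinely from $x_r^+$ to $x_s^-$. Beyond $\max Z$, let it increase from $x^+_{\max Z}$ with slope one. Then $f(r)=\int_0^rg$ is continuous and strictly convex, and $f'_\pm(r)=x_r^\pm$ on $Z$. For $P\in I^j\setminus\{P^j\}$, strict convexity gives
$$D_f(P\|Q^j)-D_f(P^j\|Q^j)>\ell\big(\sigma(r^j,P-P^j)\big)\ge0.$$
So $P^j$ is the unique minimiser. Applying this to two answers of the same problem shows that $T$ is single-valued. This proves (b), with $f_+'(0)$ finite.

**(b) implies (c).** By (b), $T$ commutes with relabelling, so it suffices to consider the spaces $\{1,\dots,n\}$. Let $\Lambda$ be the set of finite families of problems on these spaces. Choose a function $f_\xi$ as in (b) for each $\xi\in\Lambda$.

The sets $\{\xi:(Q,I)\in\xi\}$ have the finite intersection property, so some ultrafilter $\mathcal U$ contains them all. Let $\mathbb K=\mathbb R^\Lambda/\mathcal U$. This is an ordered field containing $\mathbb R$, in which an inequality holds exactly when it holds on a set of indices belonging to $\mathcal U$.

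Define $f(r)$ as the class of $(f_\xi(r))_\xi$. Then $f$ is strictly convex. If $T_Q(I)=\{P\}$ and $P'\in I\setminus\{P\}$, then $D_{f_\xi}(P\|Q)<D_{f_\xi}(P'\|Q)$ for every $\xi$ containing $(Q,I)$. Hence the same inequality holds for $f$.

**(c) implies (a).** Minimisation gives I0, and additivity of $D_f$ gives I1. The finite Jensen inequality gives $D_f(P\|Q)\ge D_f(t_*P\|t_*Q)$, with equality exactly for lifts. This implies (4.1). ∎

**Prices.** From now on, take the $f_\xi$ constructed in the first step. Let $g_\pm(r)\in\mathbb K$ be the classes of their one-sided derivatives, with only $g_+$ defined at $0$. Then
$$g_-(r)\le g_+(r)<g_-(s)\qquad(r<s).$$
An endpoint minimises a real convex function on a segment exactly when the directional derivative there is nonnegative. Apply this to each $\xi$ containing a given realisation of a move. We obtain
$$(r,v)\text{ is refused}\iff \operatorname{cost}(r,v):=\sum_{v_i>0}v_ig_+(r_i)+\sum_{v_i<0}v_ig_-(r_i)\ge0.\tag{A.1}$$

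An element $x\in\mathbb K$ is *finite* if $|x|$ is bounded by an integer. Its *standard part* is then $\operatorname{st}x=\sup\{y\in\mathbb R:y\le x\}$. On finite elements, $\operatorname{st}$ preserves sums, products and weak inequalities. We write $x\ll y$ if $x<\lambda y$ for every real $\lambda>0$.

### A.2 Real generators

**Lemma A.1.** *Let $\kappa,\gamma\in\mathbb K$ with $\kappa>0$. Suppose that $(g_\pm(r)-\gamma)/\kappa$ is finite for all $r>0$, and that its standard part $h_\pm(r)$ satisfies $h_+(r)<h_-(s)$ for $r<s$. Then $F(r)=\int_1^rh_+$ represents $T$ on polytopes of fixed mass. If $\gamma=0$, it represents $T$ on all polytopes.*

*Proof.* The function $F$ is strictly convex, and $F'_-\le h_-\le h_+\le F'_+$. Put $F'_+(0)=h_+(0+)\in[-\infty,\infty)$.

Let $T_Q(I)=\{P\}$, let $r$ be the ratio vector of $P$, and let $v=P'-P$ with $P'\in I\setminus\{P\}$. The move $(r,v)$ has nonnegative cost, and in both cases of the lemma $\gamma\sum_i v_i=0$.

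In the cost, replace each $g_+(0)$ by the larger $g_+(\delta)$, where $\delta>0$. Subtract $\gamma\sum_iv_i$, divide by $\kappa$, take standard parts, and let $\delta\downarrow0$. This gives
$$\sum_{v_i>0}v_iF'_+(r_i)+\sum_{v_i<0}v_iF'_-(r_i)\ge0.\tag{A.2}$$
If $P$ vanishes on an atom charged by some $P'\in I$, then (A.2) forces $F'_+(0)$, and hence $F(0)$, to be finite. So the objective is finite at $P$. By (A.2) and strict convexity, it is larger at every other point of $I$. ∎

**Proof of Theorem 4.3(i).** Suppose a real generator $f$ represents $T$. Then a move with positive ratios is refused exactly when (A.2) holds for $f$. This condition is closed in $v$, which gives C.

Suppose a second generator $\tilde f$ also represents $T$, and that both are differentiable at $r$ and $s$, with $f'(r)\ne0$. The half-plane $\{v:v_1f'(r)+v_2f'(s)\ge0\}$ is then also defined by $\tilde f$. So $(\tilde f'(r),\tilde f'(s))$ is a positive multiple of $(f'(r),f'(s))$. Fixing $r$ and varying $s$ gives $\tilde f'=af'$ outside a countable set, which proves uniqueness.

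Conversely, assume C. By Lemma 5.3, for any $r,s>0$, the vectors $v$ for which $(r,v_1),(s,v_2)$ is not refused form an open set. We use this twice.

First, for $0<r<s$, the move $(r,1),(s,-1)$ is not refused. So for some real $\eta\in(0,1)$, neither of the moves $(r,1),(s,-1\pm\eta)$ is refused. By (A.1),
$$g_-(s)-g_+(r)>\eta\,|g_-(s)|.\tag{A.3}$$

Second, call $r>0$ *active* if $\kappa_r=\max\{-g_+(r),g_-(r)\}$ is positive. Since prices increase strictly, at most one $r$ is not active. For active $r$ we have $|g_-(r)|\ge\kappa_r$, and one of the moves $(r,u)$ with $u=\pm1$ has cost $-\kappa_r$.

For any $s>0$, the move $(r,u),(s,0)$ is then not refused. Hence neither is $(r,u),(s,\pm\eta')$ for some real $\eta'>0$. This gives
$$-\kappa_r/\eta'<g_-(s)\le g_+(s)<\kappa_r/\eta'.$$
Thus every $g_\pm(s)/\kappa_r$ is finite. In particular, $\kappa_s/\kappa_r$ and its inverse are finite whenever $r$ and $s$ are active.

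Take $\gamma=0$ and $\kappa=\kappa_{r_0}$ for one active $r_0$. Given $0<r<s$, choose an active $s'\in(r,s)$. By (A.3) for the pair $r,s'$,
$$h_-(s)-h_+(r)\ge\eta\operatorname{st}(\kappa_{s'}/\kappa)>0.$$
Lemma A.1 now applies. ∎

### A.3 The $\alpha$-rules and KL

**Lemma A.2.** *The rules of real generators, the rules with $\beta=\pm\infty$, and the $(\pm\infty)$-rules are single-valued and satisfy I0–I3.*

*Along any nonzero move within $I$ from the answer of the $(+\infty)$-rule, some moving atom of largest ratio increases. For the $(-\infty)$-rule, some moving atom of smallest ratio decreases.*

*Proof.* Let $\omega$ be a positive infinite element of an ultrapower of $\mathbb R$. We exhibit each rule in the form of Theorem 4.2(c).

For a real generator with $f(0)=\infty$, set $f(0)=\omega$. Minimisation then selects the largest support available in $I$ and minimises the real sum on it, as required. For $\beta=\pm\infty$, add $\pm\omega^2r$ to the generator.

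A lexicographic minimiser $P$ for the $(+\infty)$-rule exists by compactness. Let $P'\in I\setminus\{P\}$, and let $\rho$ be the largest ratio at $P$ of a moving atom. Suppose all moving atoms of ratio $\rho$ decreased. A small step towards $P'$ would then reduce the number of ratios equal to $\rho$ and leave the larger ratios unchanged. This contradicts minimality.

So some moving atom has ratio greater than $\rho$ at $P'$. For $f(r)=\omega^r$, its term alone exceeds the sum of the terms of all moving atoms at $P$. Hence $P$ is the unique minimiser of $D_f$. The $(-\infty)$-rule is treated in the same way, with $f(r)=\omega^{-r}$. ∎

For intervals with endpoints in $(0,\infty)$, define
$$m([r,s])=g_+(s)-g_-(r)\quad(r\le s),\qquad m((r,s))=g_-(s)-g_+(r)\quad(r<s).$$
This extends to a nonnegative, finitely additive function on finite unions of intervals. It is positive on nonempty open intervals. By (A.1), for $r\le s$, $r'<s'$ and real $\lambda>0$,
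$$(r,-1),(s,1),(r',\lambda),(s',-\lambda)\text{ is refused}\iff m([r,s])\ge\lambda\,m((r',s')).\tag{A.4}$$

**Proof of Theorem 4.3(ii).** Axiom I4 is equivalent to
$$T_Q(cJ)=c\,T_Q(J)\quad\text{for all }c>0\text{ and all polytopes }J\text{ of fixed mass}.\tag{A.5}$$
Indeed, the case $a=b$ of I4 gives (A.5). Conversely, by I0, the answer on the set in I4 is also the answer on the slice $cJ$ that contains it.

The lexicographic rules satisfy (A.5) by definition. The rules with finite $\alpha$ satisfy it because $f_\alpha(cr)-c^\alpha f_\alpha(r)$ is affine in $r$. With Lemma A.2, this shows that all the listed rules satisfy I0–I4.

Now assume (A.5). Refusal of a move with $\sum_iv_i=0$ is then unchanged when all its ratios are multiplied by $c$. By (A.4), $m$ satisfies the hypothesis of Lemma C.1. We treat the three cases of that lemma in turn.

*Case 1.* Take $\gamma=g_+(1)$, and let $\kappa$ be the positive real multiple of $m((1,2))$ for which $h_\pm=f_\alpha'$. By Lemma A.1, $T$ is the $\alpha$-rule on polytopes of fixed mass.

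If $\gamma/\kappa$ is finite, put $\beta=\operatorname{st}(\gamma/\kappa)$. Lemma A.1, with $0$ in place of $\gamma$, shows that $f_\alpha(r)+\beta r$ represents $T$ on all polytopes.

Otherwise, bound $g_+(0)$ by $g_+(1)$. Every refused move then satisfies
$$0\le\operatorname{cost}(r,v)/\kappa\le(\gamma/\kappa)\sum_iv_i+x$$
for some finite $x$. If $\gamma/\kappa$ is positive and infinite, this forces $\sum_iv_i\ge0$. So the answer on $I$ lies in the face of least mass, and by I0 it is the answer on that face. This is the case $\beta=+\infty$. A negative infinite value gives $\beta=-\infty$ in the same way.

*Case 2.* Let $I$ have fixed mass and let $T_Q(I)=\{P\}$. Suppose the $(+\infty)$-rule returns $P^\infty\ne P$. Put $v=P-P^\infty$ and $R=P^\infty+\tau v$ with $0<\tau<1$. All moving atoms have positive ratios $r_i$ at $R$. Let $\rho$ be the largest of them.

For small $\tau$, the atoms attaining $\rho$ are those with the largest $v_i/Q_i$ among the moving atoms of largest ratio at $P^\infty$. By Lemma A.2, they all have $v_i>0$. Since $\sum_iv_i=0$, there are other moving atoms, and their ratios lie in some $[u,s]$ with $0<u\le s<\rho$.

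Subtracting $g_+(s)$ from every price does not change the cost of $(r,v)$. After this subtraction, an atom of ratio $\rho$ contributes at least $v_i\,m((s,\rho))$. Any other moving atom contributes at most $|v_i|\,m([u,s])$ in absolute value. Since $m([u,s])\ll m((s,\rho))$, the cost is positive. Thus $R\trianglelefteq P$, which contradicts (R1). So $T$ is the $(+\infty)$-rule on polytopes of fixed mass.

*Case 3.* Argue in the same way from the answer of the $(-\infty)$-rule. At $R$, the moving atoms of smallest ratio $\rho>0$ all decrease, and the other moving atoms have ratios in some $[s,u]$ with $s>\rho$. Subtract $g_-(s)$ from every price. The former atoms contribute at least $|v_i|\,m((\rho,s))$, and the latter at most $|v_i|\,m([s,u])$ in absolute value. The cost is again positive, a contradiction. So $T$ is the $(-\infty)$-rule on polytopes of fixed mass.

Finally, distinct values of $\alpha$ give distinct rules on fixed mass. Indeed, the $\alpha$-rule refuses the move $(1,-1),(2,1),(3,\lambda),(6,-\lambda)$ exactly when $\lambda\le3^{1-\alpha}$. ∎

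**Proof of Theorem 4.3(iii).** Assume I5. When only a positive total mass is prescribed, the priors $Q$ and $cQ$ give the same strictly positive answer, by (4.1). So I5 shows that $T_Q$ and $T_{cQ}$ agree on polytopes of fixed mass. Theorem 4.2(c) gives $T_{cQ}(cJ)=cT_Q(J)$. Hence (A.5) holds, and one of the three cases above applies.

On four atoms, let $F=\{P:P_1+P_2=P_3+P_4=3\}$. By (4.1), the priors $(1,1,1,1)$ and $(1,1,1/c,1/c)$ give the same strictly positive answer on $F$. By I5, they give the same answer on a short segment from $(1,2,1,2)$ in the direction $(-1,1,1,-1)$.

Under the first prior this move is refused, since $m([1,2])\ge m((1,2))$. Under the second, (A.4) therefore gives
$$m([1,2])\ge m((c,2c))\qquad\text{for all }c>0.$$
The value $c=2$ excludes Case 2, and $c=1/2$ excludes Case 3. In Case 1 we get $c^{\alpha-1}\le1$ for all $c$, so $\alpha=1$.

If $T$ also returns the prior whenever it is admissible, the one-atom problem $Q=1$, $I=[1/2,2]$ forces $\beta=0$.

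Conversely, let $Q^\star>0$ minimise KL on $F$. Then $\log(Q^\star/Q)$ is orthogonal to the differences of members of $F$. Hence
$$D_{f_1}(P\|Q)-D_{f_1}(P\|Q^\star)=\sum_iP_i\log\frac{Q_i^\star}{Q_i}+Q(\Omega)-Q^\star(\Omega)$$
is constant on $F$, and I5 follows. ∎

### A.4 Proof of Corollary 4.5 on finite spaces

The relation $P\trianglelefteq P'$ means that $P\preceq P+\tau(P'-P)$ for all $\tau\in[0,1]$. So the closedness hypothesis implies C, and Theorem 4.3(i) supplies $f$.

We need two facts about the preorder. By I1 on $\{P,P'\}\oplus\{R\}$, common summands can be cancelled. Also, if $t$ is an involution that preserves the prior, then I3 makes the answer on $\{P,t_*P\}$ invariant under $t$, so $P\sim t_*P$. It follows that permuting summands with equal priors preserves indifference classes.

Let $P'$ be strictly positive with $D_f(P'\|Q)<D_f(P\|Q)$. Put $P_\tau=P'+\tau(P-P')$ and $\psi(\tau)=D_f(P_\tau\|Q)$. On $N$ copies of the space, define
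$$X=P_0\oplus P_{1/N}\oplus\dots\oplus P_{(N-1)/N},\qquad Y=P_{1/N}\oplus\dots\oplus P_1.$$
The measure $X$ is strictly positive. By convexity of $\psi$, the derivative of $D_f$ at $X$ towards $Y$ is
$$\frac1N\sum_{k=0}^{N-1}\psi'_+(k/N)\ \ge\ \frac{\psi'_+(0)}N+\psi(1-1/N)-\psi(0).$$
This is positive for large $N$. Then $X$ is the only answer on $[X,Y]$, so $X\prec Y$. Permuting the summands of $Y$ and cancelling the common ones gives $P'\prec P$.

For the last assertion, let $P,P'$ be strictly positive with equal divergence. A strictly convex function has no interior local maximum, so there are $P_n'\to P'$ with larger divergence. Then $P\prec P_n'$, and closedness gives $P\preceq P'$. By symmetry, $P\sim P'$. ∎

## Appendix B. General Measurable Spaces

### B.1 Comparison with a tame measure

We prove the inequality of Theorem 4.4. Let $P=pQ\in T_Q(I)$ and $P'=p'Q\in I\setminus\{P\}$, with $1/M\le p'\le M$. Put $v=p'-p$.

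**Step 1: a grid.** Let $\delta=2^{-n}$, with $n$ so large that $\delta\le1/(4M)$. Define the simple function
$$u=u_n=\begin{cases}\delta(\lfloor p/\delta\rfloor+2)&\text{on }\{v>0\},\\ \min\{n,\ \delta(\lfloor p/\delta\rfloor-1)\}&\text{on }\{v<0\},\\ 1&\text{on }\{v=0\}.\end{cases}$$
On $\{v>0\}$ we have $p+\delta<u\le M+1$ and $(u-p)/v\ge\delta/M$. On $\{v<0\}$ we have $1/(2M)\le u\le p-\delta$ and
$$\frac{u-p}{v}\ge1-\frac up\ge\frac{\delta}{u+\delta}\ge\frac\delta{n+1}.$$
Set $\varepsilon=\delta/(2(M+n+1))$. Put $\theta=\varepsilon v/(u-p)$ on $\{v\ne0\}$ and $\theta=0$ elsewhere. Then $0<\theta\le1/2$ on $\{v\neq0\}$.

**Step 2: splitting the points.** Put $Q_1=\theta Q$ and $Q_2=(1-\theta)Q$. Let $t:E\sqcup E\to E$ identify the two copies, so that $t_*(Q_1\oplus Q_2)=Q$. The measure $pQ_1\oplus pQ_2$ is the lift of $P$, and
$$t_*(uQ_1\oplus pQ_2)=P+\varepsilon(P'-P)\in I.$$
By (R1) and (R3), $pQ_1\oplus pQ_2\trianglelefteq uQ_1\oplus pQ_2$. By (R2),
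$$pQ_1\trianglelefteq_{Q_1}uQ_1.\tag{B.1}$$

**Step 3: a finite problem.** Partition $E$ according to the value of $u$ and the sign of $v$. Absorb the $Q_1$-null cells into another cell, and let $\pi$ be the map onto the resulting finite space. The measure $uQ_1$ is a lift along $\pi$.

The move from $\pi_*(uQ_1)$ to $\pi_*(pQ_1)$ has one entry $(u_A,-\varepsilon\int_Av\,dQ)$ for each cell $A$, with $u_A>0$. It preserves mass if $P(E)=P'(E)$.

Suppose this move were refused. By Theorem 4.2 and (4.1), $uQ_1$ would be the only answer on $\pi^{-1}[\pi_*(uQ_1),\pi_*(pQ_1)]$. This set contains $pQ_1\ne uQ_1$, so (R1) would contradict (B.1).

The move is therefore not refused, and the directional derivative of $D_f$ along it is negative. Dividing by $-\varepsilon$ gives
$$\int_{v>0}v\,f'_-(u_n)\,dQ+\int_{v<0}v\,f'_+(u_n)\,dQ>0.\tag{B.2}$$

**Step 4: refining the grid.** By the bounds of Step 1, the integrands in (B.2) are at most a constant times $|v|$, uniformly in $n$. As $n\to\infty$, $u_n$ tends to $p$ strictly from above on $\{v>0\}$ and strictly from below on $\{v<0\}$. The integrands therefore converge to the function $w$ equal to $vf'_+(p)$ on $\{v>0\}$, to $vf'_-(p)$ on $\{v<0\}$, and to $0$ elsewhere.

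The reverse Fatou lemma gives $\int w\,dQ\ge0$. In particular, $w$ is integrable and finite almost everywhere. Strict convexity gives $f(p)+w<f(p')$ almost everywhere on $\{v\neq0\}$. Integrating yields $D_f(P\|Q)<D_f(P'\|Q)$. ∎

### B.2 Moment information

If all members of $I$ are tame, Theorem 4.4 is now proved. For a regular moment set, the next lemma shows that $P$ is a minimiser with finite value, and strict convexity makes it unique. The lemma is a constraint-qualification argument of the kind used by Borwein and Lewis (1991).

**Lemma B.1.** *A regular moment set $I$ contains a tame measure, and the infimum of $D_f(\cdot\|Q)$ over its tame members equals the infimum over $I$.*

*Proof.* Let $L\subseteq\mathbb R^k$ be the range of the map $h\mapsto\int\varphi h\,dQ$ on $L^\infty(Q)$, and let $G:L\to L^\infty(Q)$ be a linear right inverse. We have $L^\perp=\{y:y\cdot\varphi=0\text{ a.e.}\}$, so $b\in L$.

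The tame densities form an open convex cone in $L^\infty(Q)$. Their moments therefore form an open convex cone in $L$. If this cone did not contain $b$, separation would give a nonzero $y\in L$ with $y\cdot\varphi\ge0$ almost everywhere and $y\cdot b\le0$. Integrating against a member of $I$ equivalent to $Q$ would give $y\cdot\varphi=0$ almost everywhere. Then $y\in L\cap L^\perp$, a contradiction. So $I$ contains a tame measure $p_0Q$.

Let $pQ\in I$ have finite divergence, and let $p_n$ be $p$ clipped to $[1/n,n]$. Since $p_n\le p+1$, the moments $b_n$ of $p_nQ$ tend to $b$. The function $f(p_n)$ is at most $\max\{f(p),f(1)\}$ and is bounded below by a fixed affine function of $p_n$. Dominated convergence gives $D_f(p_nQ\|Q)\to D_f(pQ\|Q)$.

Fix $\eta\in(0,1)$ and put
$$\tilde p_n=(1-\eta)p_n+\eta\Big(p_0+\frac{1-\eta}{\eta}\,G(b-b_n)\Big).$$
The function in parentheses tends uniformly to $p_0$. So for large $n$, $\tilde p_nQ$ is tame and belongs to $I$. By convexity,
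$$\limsup_nD_f(\tilde p_nQ\|Q)\le(1-\eta)D_f(pQ\|Q)+\eta D_f(p_0Q\|Q).$$
Let $\eta\downarrow0$. ∎

### B.3 Proof of Corollary 4.5 on general spaces

Equation (4.1) for one-point sets gives $t^Qt_*P\preceq P$. For two-point sets it then shows that lifting preserves and reflects the preorder.

Suppose $P\preceq_QP'$ with $P'=p'Q$ tame. We must show that $D_f(P\|Q)\le D_f(P'\|Q)$. Given $\delta>0$, choose positive simple functions $a<p'<b$ with $b-a\le\delta$, and write $p'=\theta a+(1-\theta)b$.

On $E\sqcup E$, take the prior $\tilde Q=\theta Q\oplus(1-\theta)Q$. Let $X$ be the lift of $P$, and let $Y=a\theta Q\oplus b(1-\theta)Q$. The measure $Y$ pushes forward to $P'$, so the two facts above give $X\preceq Y$.

Let $\pi$ be the map onto a finite partition with non-null cells on which $Y$ has constant density. The same two facts give $\pi_*X\preceq\pi_*Y$. By Appendix A.4,
$$D_f(\pi_*X\|\pi_*\tilde Q)\le D_f(Y\|\tilde Q).$$
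Refine the partition by finer and finer dyadic level sets of the density of $X$. Its cell averages then converge to it almost everywhere. Fatou's lemma, applied after subtracting an affine minorant of $f$, gives
$$D_f(P\|Q)=D_f(X\|\tilde Q)\le D_f(Y\|\tilde Q).$$
Since $P'$ is tame, the right side tends to $D_f(P'\|Q)$ as $\delta\downarrow0$. ∎

## Appendix C. Functional Equations

All intervals below are nonempty and have endpoints in $(0,\infty)$.

**Lemma C.1 (Dilation Trichotomy).** *Let $m$ be a nonnegative, finitely additive, $\mathbb K$-valued function on finite unions of intervals, positive on open intervals. Suppose that*
$$m(A)\ge\lambda\,m(B)\iff m(cA)\ge\lambda\,m(cB)\tag{C.1}$$
*for all closed intervals $A$, all open intervals $B$ and all real $c,\lambda>0$. Then one of the following holds.*

1. *There is a real $\alpha$ such that, for every interval $J$, the ratio $m(J)/m((1,2))$ is finite with standard part $\int_Jx^{\alpha-2}dx\big/\int_1^2x^{\alpha-2}dx$.*
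2. *$m([u,r])\ll m((r,s))$ whenever $u\le r<s$.*
3. *$m([s,u])\ll m((r,s))$ whenever $r<s\le u$.*

*Proof.* Write $x\sqsubset y$ if some closed interval $A$, with $x$ in its interior, satisfies $m(A)\ll m(B)$ for every open interval $B\ni y$. Call $A$ a *witness*. By (C.1), the relation is invariant under dilation.

It is irreflexive, as one sees by taking $B=\operatorname{int}A$. It is transitive, because witnesses $A$ for $x\sqsubset y$ and $A'$ for $y\sqsubset z$ satisfy $m(A)\ll m(\operatorname{int}A')\le m(A')$.

We also claim that, for every $y$,
$$x\sqsubset z\implies x\sqsubset y\ \text{ or }\ y\sqsubset z.\tag{C.2}$$
Let $A$ witness $x\sqsubset z$. If it does not witness $x\sqsubset y$, then $m(A)\ge\lambda m(B)$ for some open $B\ni y$ and some real $\lambda>0$. Any closed subinterval of $B$ with $y$ in its interior then witnesses $y\sqsubset z$.

Let $S=\{c:1\sqsubset c\}$, so that $1\notin S$. The set $S$ is open, because a witness for $1\sqsubset c$ also witnesses $x\sqsubset c$ for $x$ near $1$. It is closed under products by transitivity. It is closed under $n$th roots by (C.2), applied along the chain $1,c^{1/n},\dots,c$. So it is closed under positive rational powers.

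Suppose $S$ contains a number greater than $1$. By openness and closure under rational powers, it contains $(1,\infty)$. Hence $x\sqsubset y$ whenever $x<y$. Given $u\le r<s$, fix $y\in(r,s)$ and cover $[u,r]$ by the interiors of finitely many witnesses for relations $x\sqsubset y$. This gives case 2. If $S$ contains a number less than $1$, the same argument gives case 3.

Suppose finally that $S$ is empty. Let $B$ be an open interval and let $A\subset B$ be a closed interval with nonempty interior. Since $A$ is never a witness, every $y$ lies in an open interval $B_y$ with $m(B_y)/m(A)$ finite. By compactness, $m(J)/m(B)$ is finite for every interval $J$. Therefore
$$\mu(J)=\operatorname{st}\frac{m(J)}{m((1,2))}$$
is real, finitely additive and positive on open intervals.

By (C.1) with $B=(1,2)$, we have $\mu(cA)=a(c)\mu(A)$ for every closed interval $A$, where $a(c)=\mu((c,2c))>0$. If one point had positive $\mu$-measure, then every point would. This is impossible because $\mu([1,2])$ is finite.

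Put $h(s)=\mu([1,s])$ for $s\ge1$ and $h(s)=-\mu([s,1])$ for $s<1$. Then $h$ is strictly increasing, $h(1)=0$, $h(2)=1$, and
$$h(cs)=h(c)+a(c)h(s).$$
This is the classical equation of homogeneous means (Hardy, Littlewood and Pólya, 1934, Chapter III), and we recall its solution. Comparing the two expressions for $h(2s)$ gives $a(s)=1+kh(s)$, where $k=a(2)-1$.

If $k=0$, then $h(cs)=h(c)+h(s)$, and monotonicity gives $h=\log_2$. If $k\ne0$, then $a$ is positive, strictly monotone and multiplicative, so $a(s)=s^{\alpha-1}$ for some $\alpha\ne1$. In both cases $h'(s)$ is a positive multiple of $s^{\alpha-2}$, with $\alpha=1$ in the first. This is case 1. ∎
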